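# AN IMPLICIT-FUNCTION THEOREM IN $L^p$ FOR POINTWISE NONLINEARITIES COUPLED BY PSEUDOLOCAL OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study functions on $L^p$, for $1<p<\infty$ and a nonatomic measure, that consist of a uniformly Lipschitzian pointwise nonlinearity followed by a pseudolocal linear operator. We prove that such a function has a Lipschitzian local inverse if the linear operators formed from its pointwise Clarke Jacobians have uniformly bounded inverses throughout a neighborhood. A global hypothesis gives a global inverse. No strong derivative, monotonicity, or second norm is needed. The condition is also necessary when the nonlinearity is continuously differentiable. When the linear operator has a symbol, a pointwise change of variables yields a necessary and sufficient condition for every Lipschitzian nonlinearity.

We apply these results to variational inequalities with pointwise convex constraints, and to quasilinear systems in the energy space.

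*Key words.* Implicit function, strong approximation, superposition operator, generalized equation, homogenization.

## 1. Introduction.

This paper shows that, for a large class of equations in $L^p$, uniform invertibility of the linearizations implies Lipschitzian invertibility of the equation itself. The functions concerned are
$$F(x)=L\,g(x),\qquad g(x)(\omega)=g(\omega,x(\omega)). \tag{1.1}$$
Here $g$ is Lipschitzian in its finite-dimensional second argument. The linear operator $L$ is *pseudolocal*: it commutes, up to compact operators, with multiplication by continuous functions of compact support. Singular integrals, integrable convolutions, and the projection onto gradients all have this property.

The question comes from Robinson's implicit-function theorem [16]. That theorem reduces a parametric equation to the Lipschitzian invertibility of a strong approximation. For a variational inequality with pointwise constraints in $L^2$, the approximation has the form (1.1), with $g$ the Minty map, and its invertibility is left as a hypothesis [16, Theorem 4.2(c),(d)].

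For polyhedral sets in $\mathbf R^n$ one can go on to a strong B-derivative of the projector. In $L^p$ this second step is generally unavailable: a pointwise operator from $L^p$ to itself is Fréchet differentiable only if it is affine. The customary remedy uses two norms, as in Malanowski [13] and Ulbrich [18]. We work in a single norm.

In finite dimensions, Clarke [3] proved local invertibility from nonsingularity of the generalized Jacobian, and Pourciau [15] gave the global version. Kummer [12] characterized Lipschitzian invertibility and showed that Clarke's condition is not necessary. Extensions to Banach spaces, such as those of Gutú and Jaramillo [7] and Jaramillo, Lajara and Madiedo [11], impose conditions on the convex hull of the derivatives taken over a whole neighborhood.

Ekeland [5] proved that uniformly invertible Gâteaux derivatives give *existence* of solutions. Ekeland and Séré [6] obtained a continuous right inverse under hypotheses designed to include pointwise operators, but their uniqueness statement needs uniform Fréchet differentiability. Hamamdjiev and Zlateva [8] recently proved a global inversion theorem for continuously Gâteaux differentiable functions. Following Ivanov et al. [10], they assume that
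$$\limsup_{x'\to x}\|DF(x')-DF(x)\|<\|DF(x)^{-1}\|^{-1}. \tag{1.2}$$

Both the convex-hull conditions and (1.2) can fail for (1.1), even when $L=I$. Let $g(z)=ze^{i\psi(|z|)}$ on $\mathbf C$, where $\psi$ is smooth, equals $0$ on $[0,1]$, and equals $\pi$ on $[2,\infty)$. Then $Dg$ is bounded and has determinant 1. Yet every $L^p$-neighborhood of the origin contains an $x$ with $DF(x)=I-2\cdot 1_E$ for a set $E$ of positive measure. The midpoint of $DF(0)$ and $DF(x)$ is therefore singular.

Our proof of uniqueness uses homogenization in place of these conditions. Given two functions $a$ and $b$, we join $a(\omega)$ to $b(\omega)$ by a polygonal path, and we mix the Jacobians along that path on a very fine scale. A degree argument selects the path so that the homogenized *linear* problem reproduces the *nonlinear* difference $F(b)-F(a)$. The locality of the homogenized problem follows the argument of Murat and Tartar for H-convergence [14]. The existence half of the proof is an adaptation of Ekeland's argument.

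Three sections follow. In §2 we fix definitions and study fine mixtures of linear problems. In §3 we prove the inversion theorem, two converses, and the implicit-function theorem. In §4 we treat generalized equations and quasilinear systems.

## 2. Pseudolocal operators and mixtures.

Let $\Omega$ be a separable, locally compact metric space with a completed nonatomic Radon measure $\mu$. Fix $1<p<\infty$ with conjugate exponent $q$, and put
$$X=L^p(\Omega;\mathbf R^d),\qquad W=L^p(\Omega;\mathbf R^N).$$
Vectors carry the Euclidean norm and matrices the operator norm. The ball $B(x,r)$ is open. We use the measurable projection and selection theorems [2, Chapter III] freely.

Throughout, $L:W\to X$ is a bounded linear operator. The function $g:\Omega\times\mathbf R^d\to\mathbf R^N$ is measurable in $\omega$ and Lipschitzian in its second argument, with a modulus $\ell$ independent of $\omega$. We assume $g(\cdot,0)\in W$, so that (1.1) defines a Lipschitzian $F:X\to X$.

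Let $g_\rho(\omega,\cdot)$ be the standard mollification of $g(\omega,\cdot)$ at radius $\rho$. Put
$$\Gamma_r(\omega,u)=\overline{\mathrm{co}}\,\{Dg_\rho(\omega,u'):|u'-u|<r,\ 0<\rho<r\},\qquad \partial g(\omega,u)=\bigcap_{r>0}\Gamma_r(\omega,u). \tag{2.1}$$
This is Clarke's generalized Jacobian, because $Dg_\rho$ is an average of nearby Jacobians and converges to $Dg$ at every point of differentiability. Restricting $u'$ and $\rho$ to rational values shows that $\partial g$ has a measurable graph.

For $x\in X$, let $\mathcal S(x)$ be the set of measurable $J$ with $J(\omega)\in\partial g(\omega,x(\omega))$ a.e. We regard each such $J$ as a multiplication operator from $X$ to $W$.

**DEFINITION 2.1.** The pair $(L,g)$ is *$\kappa$-regular* on $U\subset X$ if, for each $x\in U$ and $J\in\mathcal S(x)$, the operator $LJ$ is invertible on $X$ and $\|(LJ)^{-1}\|\le\kappa$.

If each $g(\omega,\cdot)$ is $C^1$, this just says that the Gâteaux derivatives of $F$ on $U$ have inverses bounded by $\kappa$. No convex combinations of Jacobians at different points are involved.

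**DEFINITION 2.2.** $L$ is *pseudolocal* if $[L,\chi]=L\chi-\chi L$ is compact for each real $\chi\in C_c(\Omega)$.

Multiplication operators and compact operators are pseudolocal. So are convolutions with integrable kernels on $\mathbf R^n$, and the Hilbert and Riesz transforms [17]. The class is closed under sums, products, inverses, and norm limits.

We now consider what happens when $k$ linear problems are mixed finely. For $h=(h_1,\dots,h_k)\in(\mathbf R^d)^k$ write
$$\Sigma h=\sum_j h_j,\qquad |h|_*=k^{1/q}\Big(\sum_j|h_j|^p\Big)^{1/p},$$
so that
$$\sum_j|h_j|\le|h|_*,\qquad |h_j|\le k^{-1/q}|h|_*. \tag{2.2}$$
For a $k$-tuple $\mathbf J=(J_1,\dots,J_k)$ of matrices write $\mathbf Jh=\sum_jJ_jh_j$. A family of functions is *decomposable* if it contains $1_EJ+1_{\Omega\setminus E}J'$ whenever it contains $J$ and $J'$ and $E$ is measurable.

**PROPOSITION 2.3.** *Let $L$ be pseudolocal. Let $\mathcal A$ be a decomposable family of measurable $N\times d$ matrix functions bounded by $\ell$, such that $LJ$ is invertible and $\|(LJ)^{-1}\|\le\beta$ for each $J\in\mathcal A$. Fix $k$. Then each $\mathbf J\in\mathcal A^k$ determines a measurable field of subspaces $V_{\mathbf J}(\omega)\subset(\mathbf R^d)^k$, with orthogonal projectors $P_{\mathbf J}(\omega)$, such that:*

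(a) *If $J_1=\dots=J_k$, then $V_{\mathbf J}(\omega)$ is a.e. the diagonal $\{h:h_1=\dots=h_k\}$.*

(b) *For a.e. $\omega$ and all $h\in V_{\mathbf J}(\omega)$, one has $|h|_*\le\beta\|L\|\,|\mathbf J(\omega)h|$.*

(c) *$\|P_{\mathbf J}-P_{\mathbf J'}\|_\infty\le\gamma\max_j\|J_j-J'_j\|_\infty$, with $\gamma$ independent of $\mathbf J$ and $\mathbf J'$.*

(d) *If $h^1,\dots,h^s$ are $L^p$ selections of $V_{\mathbf J^1},\dots,V_{\mathbf J^s}$ that vanish outside pairwise disjoint compact sets, then*
$$\Big\|\sum_i\Sigma h^i\Big\|\le\beta\,\Big\|L\sum_i\mathbf J^ih^i\Big\|.$$

**PROOF.** Apply Lyapunov's convexity theorem to the first $n$ members of a dense sequence in $L^1$. This gives partitions of $\Omega$ into $k$ sets whose indicators $1_{nj}$ converge weak* to $1/k$ as $n\to\infty$. Limits in $n$ will be taken along a fixed free ultrafilter. Every bounded sequence in $L^p$ then has a weak limit, and compact operators carry these limits to norm limits.

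Given $\mathbf J$, put $J^{(n)}=\sum_j1_{nj}J_j\in\mathcal A$. For $y\in X$ define
$$v_n=(LJ^{(n)})^{-1}y,\qquad Ty=h,\qquad h_j=\text{weak-}\lim 1_{nj}v_n .$$
Then $v_n\rightharpoonup\Sigma h$ and $J^{(n)}v_n\rightharpoonup\mathbf Jh$, so $L\mathbf JTy=y$. Thus the bounded linear operator $T$ has a bounded left inverse, and its range $\mathcal V$ is closed.

For $\chi\in C_c(\Omega)$, pseudolocality gives the *norm* convergence
$$LJ^{(n)}(\chi v_n)=\chi y+[L,\chi]J^{(n)}v_n\longrightarrow \chi L\mathbf Jh+[L,\chi]\mathbf Jh=L(\chi\mathbf Jh). \tag{2.3}$$
Call the limit $y'$. Then $\chi v_n-(LJ^{(n)})^{-1}y'\to0$, and so $\chi h=Ty'\in\mathcal V$. By bounded a.e. approximation, $\mathcal V$ is invariant under multiplication by every scalar $L^\infty$ function.

Choose a countable dense rational subspace of $\mathcal V$, and let $V_{\mathbf J}(\omega)$ be the span of its values at $\omega$. By the invariance just proved, any element of $L^q$ annihilating $\mathcal V$ is a.e. orthogonal to $V_{\mathbf J}(\omega)$. The Hahn–Banach theorem then shows that $\mathcal V$ is exactly the set of $L^p$ selections of $V_{\mathbf J}$.

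In case (a), $v_n$ does not depend on $n$ and $h_j=v_n/k$. Since $v_n$ ranges over all of $X$, the assertion follows.

For (b), let $\eta_1,\dots,\eta_k\in L^q$. Then
$$\sum_j\langle\eta_j,h_j\rangle=\lim\Big\langle\sum_j1_{nj}\eta_j,\,v_n\Big\rangle\le\Big(\frac1k\sum_j\|\eta_j\|_q^q\Big)^{1/q}\beta\|y\|.$$
By duality, $\|\,|h|_*\|_p\le\beta\|y\|\le\beta\|L\|\,\|\mathbf Jh\|$. Applying this to $1_Eh$ for every measurable $E$ gives the inequality a.e. Doing so for each member of the countable dense subspace proves (b).

For (c), let $T'$, $\mathcal V'$ and $P'$ correspond to $\mathbf J'$. Write $P=P_{\mathbf J}$ and $\delta=\max_j\|J_j-J'_j\|_\infty$. The two inverses $(LJ^{(n)})^{-1}$ and $(LJ'^{(n)})^{-1}$ differ in norm by at most $\beta^2\|L\|\delta$. Since $h=T(L\mathbf Jh)$ for $h\in\mathcal V$, we obtain $\operatorname{dist}(h,\mathcal V')\le\gamma'\delta\|h\|$, where $\gamma'$ depends only on $k$, $p$, $\ell$, $\beta$ and $\|L\|$. Hence the multiplication operator $(I-P')P$ has norm at most $\gamma'\delta$, and therefore so do its values a.e. The same is true of $(I-P)P'$ and of its transpose. Now use $P-P'=(I-P')P-P'(I-P)$.

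For (d), choose $\chi_i\in C_c(\Omega)$ with disjoint supports and with $\chi_ih^i=h^i$. Let $v_n^i$ be the sequence that produces $h^i$, and put $w_n=\sum_i\chi_iv_n^i$. Let $\hat J_n\in\mathcal A$ agree with the $n$th mixture of $\mathbf J^i$ on the support of $\chi_i$, for each $i$. Then $w_n\rightharpoonup\sum_i\Sigma h^i$, while by (2.3) $L\hat J_nw_n\to L\sum_i\mathbf J^ih^i$ in norm. Since $\|w_n\|\le\beta\|L\hat J_nw_n\|$, weak lower semicontinuity of the norm gives (d). ■

## 3. Inversion and implicit-function results.

We begin with the finite-dimensional lemma that will select the polygonal paths. We then prove the inversion theorem, its converses, and the implicit-function theorem.

**LEMMA 3.1.** *Let $\mathcal B=\{\theta\in(\mathbf R^d)^k:|\theta|_*\le c\}$. Let $V_\theta$, $\theta\in\mathcal B$, be subspaces of $(\mathbf R^d)^k$ whose orthogonal projectors depend continuously on $\theta$, with $V_0$ the diagonal. Suppose that for some $c_0<c$,*
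$$\theta\in V_\theta\quad\Longrightarrow\quad|\theta|_*\le c_0|\Sigma\theta|. \tag{3.1}$$
*Then for each unit vector $u\in\mathbf R^d$ there is $\theta\in\mathcal B$ with $\theta\in V_\theta$ and $\Sigma\theta=u$.*

**PROOF.** Each $V_\theta$ has dimension $d$. Vector bundles over $\mathcal B$ are trivial, so there are linear maps $N_\theta:(\mathbf R^d)^k\to\mathbf R^{(k-1)d}$, continuous in $\theta$, with kernel $V_\theta$. Put
$$\Theta(\theta)=(N_\theta\theta,\Sigma\theta).$$
By (3.1), $\Theta$ takes no value $(0,tu)$, $0\le t\le1$, on the boundary of $\mathcal B$, and its only zero is $\theta=0$. At that point $\Theta$ is differentiable, with derivative $(N_0,\Sigma)$. This derivative is nonsingular because $\Sigma$ is one-to-one on the diagonal. The Brouwer degree of $\Theta$ is therefore $\pm1$ at the origin, and hence also at $(0,u)$. ■

The principal result is the following.

**THEOREM 3.2.** *Let $L$ be pseudolocal, and let $(L,g)$ be $\kappa$-regular on $U=B(x_0,R)$, where $0<R\le\infty$. Put $r=R/(3+4\kappa\ell\|L\|)$. Then:*

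(i) *$\|b-a\|\le\kappa\|F(b)-F(a)\|$ for all $a,b\in B(x_0,r)$.*

(ii) *$F(B(x,s))\supset B(F(x),s/\kappa)$ whenever $B(x,s)\subset U$.*

*Thus $F$ maps $B(x_0,r)$ onto an open set, and its inverse there is Lipschitzian with modulus $\kappa$. If $R=\infty$, then $F$ is a bijection of $X$.*

**PROOF.** We prove (i) in four steps. Fix $a,b\in B(x_0,r)$, and put $e=b-a$ and $c=1+2\kappa\ell\|L\|$. Fix $\epsilon>0$ with $\epsilon\kappa\|L\|\le\frac12$, and put
$$\beta=\frac{\kappa}{1-\epsilon\kappa\|L\|}\le2\kappa .$$

*Step 1: admissible matrices.* Define the compact sets
$$Q(\omega)=\{u:|u-a(\omega)|\le c|e(\omega)|\},\qquad \mathcal J(\omega)=\bigcup_{u\in Q(\omega)}\partial g(\omega,u).$$
Let $\mathcal A$ consist of the measurable $J$ with $|J(\omega)|\le\ell$ and $\operatorname{dist}(J(\omega),\mathcal J(\omega))\le\epsilon$ a.e. This family is decomposable.

By measurable selection, each $J\in\mathcal A$ lies within $\epsilon$, in $L^\infty$, of a member of $\mathcal S(x)$ for some selection $x$ of $Q$. Such an $x$ belongs to $U$, since $\|x-x_0\|<(1+2c)r=R$. The Banach lemma now shows that $LJ$ is invertible with $\|(LJ)^{-1}\|\le\beta$. So Proposition 2.3 applies to $\mathcal A$.

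Write
$$J_\rho(\omega;u,u')=\int_0^1Dg_\rho(\omega,u+t(u'-u))\,dt .$$
Let $E_m$ be the measurable set of $\omega$ such that $|e(\omega)|\le m$ and
$$\operatorname{dist}(J_\rho(\omega;u,u'),\mathcal J(\omega))\le\epsilon\quad\text{whenever } u\in Q(\omega),\ |u'-u|\le1/m,\ 0<\rho\le1/m .$$
These sets increase to $\Omega$. Indeed, for fixed $\omega$, (2.1) lets us cover $Q(\omega)$ by finitely many balls $B(u_i,r_i/2)$, with $u_i\in Q(\omega)$, such that $\Gamma_{r_i}(\omega,u_i)$ lies within $\epsilon$ of $\partial g(\omega,u_i)$. If $1/m<\min_i r_i/2$, each of the matrices in question belongs to one of the closed convex sets $\Gamma_{r_i}(\omega,u_i)$.

*Step 2: polygonal paths.* Fix $m$, put $\rho=1/m$, and choose $k\ge2$ with $mck^{-1/q}\le1/m$. For $\theta$ in the ball $\mathcal B$ of Lemma 3.1 and $\omega\in E_m$, define
$$u_j=a(\omega)+|e(\omega)|(\theta_1+\dots+\theta_j)\quad(0\le j\le k),\qquad J_j^\theta(\omega)=J_\rho(\omega;u_{j-1},u_j).$$
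Off $E_m$, let every $J_j^\theta$ equal one fixed member of $\mathcal S(a)$.

By (2.2), the points $u_j$ lie in $Q(\omega)$ and satisfy $|u_j-u_{j-1}|\le1/m$. Hence $\mathbf J^\theta\in\mathcal A^k$. The map $\theta\mapsto\mathbf J^\theta$ is Lipschitzian into $L^\infty$, and the $k$ components of $\mathbf J^0$ coincide. On $E_m$ the sum $\sum_jJ_j^\theta(u_j-u_{j-1})$ telescopes, so
$$|e|\,\mathbf J^\theta\theta=g_\rho(a+|e|\Sigma\theta)-g_\rho(a). \tag{3.2}$$

*Step 3: choice of the path.* Let $D$ be a countable dense subset of $\mathcal B$ containing $0$. For $\theta\in D$ write $P_\theta=P_{\mathbf J^\theta}$. Discard a null set so that conclusions (a), (b) and (c) of Proposition 2.3 hold at every remaining $\omega$, for all parameters in $D$.

By (c), $\theta\mapsto P_\theta(\omega)$ extends to a continuous family of orthogonal projectors on $\mathcal B$. Let $V_\theta(\omega)$ be their ranges. Inequality (b) persists by continuity.

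Suppose that $\omega\in E_m$, $e(\omega)\ne0$, and $\theta\in V_\theta(\omega)$. Then (b) and (3.2) give
$$|\theta|_*\le\beta\|L\|\,|\mathbf J^\theta(\omega)\theta|\le\beta\|L\|\ell\,|\Sigma\theta|\le(c-1)|\Sigma\theta| .$$
Lemma 3.1 therefore provides $\theta\in V_\theta(\omega)$ with $\Sigma\theta=e(\omega)/|e(\omega)|$. Define
$$h^\theta(\omega)=|e(\omega)|P_\theta(\omega)\theta .$$
For the $\theta$ just found, (3.2) shows that at the point $\omega$
$$\Sigma h^\theta=e,\qquad \mathbf J^\theta h^\theta=g_\rho(b)-g_\rho(a). \tag{3.3}$$
If $e(\omega)=0$, then (3.3) holds for every $\theta$.

*Step 4: patching.* Let $\tau>0$. By (3.3) and continuity in $\theta$, the countably many measurable sets
$$E^\theta=\big\{\omega\in E_m:\ |\Sigma h^\theta-e|+|\mathbf J^\theta h^\theta-g_\rho(b)+g_\rho(a)|\le\tau|e|\big\},\qquad\theta\in D,$$
cover $E_m$ up to a null set. By inner regularity there are finitely many pairwise disjoint compact sets $K_i\subset E^{\theta^i}$ such that the norm of $e$ on $E_m\setminus\bigcup_iK_i$ is at most $\tau$.

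Apply Proposition 2.3(d) to $h^i=1_{K_i}h^{\theta^i}$, and let $\tau\downarrow0$. Since $|g_\rho(b)-g_\rho(a)|\le\ell|e|$, we obtain
$$\|1_{E_m}e\|\le\beta\,\big\|L\,1_{E_m}\big(g_{1/m}(b)-g_{1/m}(a)\big)\big\| .$$
Now let $m\to\infty$, using dominated convergence, and then let $\epsilon\downarrow0$. This proves (i).

For (ii), let $\|y-F(x)\|<s/\kappa$. Choose $\sigma<1/\kappa$ and $s'<s$ with $\|y-F(x)\|<\sigma s'$. Apply Ekeland's variational principle to $\|F(\cdot)-y\|$ on the closed ball of radius $s'$ about $x$. It gives an interior point $x'$ of that ball which minimizes
$$\|F(\cdot)-y\|+\sigma\|\cdot-x'\| .$$

Suppose that $F(x')\ne y$. Let $z^*$ be the norming functional of $F(x')-y$, and put $\eta=L^*z^*$. The set $\{J^T\eta:J\in\mathcal S(x')\}$ is convex, and by regularity each of its elements has norm at least $1/\kappa$. By separation there is a unit vector $v\in X$ with $\langle\eta,Jv\rangle\le-1/\kappa$ for all $J\in\mathcal S(x')$.

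The norm of $X$ is Fréchet differentiable away from the origin. Using this, Fatou's lemma, and measurable selection, we find that
$$\limsup_{t\downarrow0}\frac{\|F(x'+tv)-y\|-\|F(x')-y\|}{t}\le\int\max_{J\in\partial g(\omega,x'(\omega))}\eta\cdot Jv\;d\mu\le-\frac1\kappa<-\sigma .$$
This contradicts the choice of $x'$. Hence $F(x')=y$. ■

We say that $F$ is *Lipschitz invertible near* $x_0$ if it maps some open neighborhood $U$ of $x_0$ onto an open set and, for some $\kappa$, satisfies
$$\|b-a\|\le\kappa\|F(b)-F(a)\|\qquad(a,b\in U). \tag{3.4}$$
The next result shows that Theorem 3.2 is exact in the differentiable case.

**PROPOSITION 3.3.** *Suppose that $U$ and $F(U)$ are open and that (3.4) holds. Let $x\in U$, and suppose that $g(\omega,\cdot)$ has a derivative $J(\omega)$ at $x(\omega)$ for a.e. $\omega$. Then $LJ$ is invertible and $\|(LJ)^{-1}\|\le\kappa$.*

**PROOF.** By dominated convergence, $LJ$ is the Gâteaux derivative of $F$ at $x$. So (3.4) gives $\|v\|\le\kappa\|LJv\|$.

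Given $y\in X$ and small $t>0$, solve $F(x+tv_t)=F(x)+ty$ with $\|v_t\|\le\kappa\|y\|$. Along a sequence $t\downarrow0$ we have $v_t\rightharpoonup v$ and $tv_t\to0$ a.e. Then
$$|t^{-1}(g(x+tv_t)-g(x))-Jv_t|\le\varepsilon_t|v_t|,$$
where $\varepsilon_t\le2\ell$ and $\varepsilon_t\to0$ a.e. For $\eta\in L^q$ we have $\|\varepsilon_t\eta\|_q\to0$, so this remainder tends weakly to zero. Therefore $LJv=y$. ■

Thus, if $L$ is pseudolocal and each $g(\omega,\cdot)$ is $C^1$, then $F$ is Lipschitz invertible near $x_0$ exactly when its Gâteaux derivatives near $x_0$ have uniformly bounded inverses. The Lipschitz modulus of the inverse at $F(x_0)$ is then $\limsup\|DF(x)^{-1}\|$ as $x\to x_0$.

For nonsmooth $g$, regularity is not necessary in general, for the same reason as in finite dimensions [12]. For many operators it becomes necessary after a change of variables.

We say that a bounded measurable $d\times N$ matrix function $L_0$ is a *symbol* of $L$ if there are measurable $r_n:\Omega\to\{-1,1\}$ such that
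$$\|L(r_nw)-r_nL_0w\|\to0\qquad\text{for each }w\in W. \tag{3.5}$$
For example, let $L=L_0+B$, where $B$ is a sum of compact operators and, if $\Omega=\mathbf R^n$ with Lebesgue measure, convolutions with integrable kernels. Then (3.5) holds for any weak* null sequence of signs, because $B\chi$ is compact for each $\chi\in C_c(\Omega)$.

**THEOREM 3.4.** *Let $L$ be pseudolocal with symbol $L_0$, and put $f(\omega,u)=L_0(\omega)g(\omega,u)$. Then $F$ is Lipschitz invertible near $x_0$ if and only if both of the following hold:*

(a) *For a.e. $\omega$, $f(\omega,\cdot)$ is a bijection of $\mathbf R^d$ whose inverse is Lipschitzian with a modulus independent of $\omega$.*

(b) *With $\tilde g(\omega,\cdot)=g(\omega,\cdot)\circ f(\omega,\cdot)^{-1}$, the pair $(L,\tilde g)$ is $\kappa$-regular on a neighborhood of $f(x_0)$ for some $\kappa$.*

**PROOF.** Under (a), $f$ induces a bi-Lipschitzian homeomorphism of $X$, and $F=(L\tilde g)\circ f$. Sufficiency therefore follows from Theorem 3.2.

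For necessity, assume (3.4). Fix $u,u'\in\mathbf R^d$ and a set $E$ of small measure. Let $a_n$ and $b_n$ equal $x_0$ off $E$. On $E$, let $(b_n,a_n)$ be $(u,u')$ where $r_n=1$, and $(u',u)$ where $r_n=-1$. If $\mu(E)$ is small enough, these functions lie in $U$, and
$$g(b_n)-g(a_n)=r_n1_E\big(g(\cdot,u)-g(\cdot,u')\big).$$
Then (3.4) and (3.5) give $\|1_E(u-u')\|\le\kappa\|1_E(f(\cdot,u)-f(\cdot,u'))\|$. Letting $E$ vary, and $u,u'$ range over rational points, we conclude that for a.e. $\omega$
$$|u-u'|\le\kappa|f(\omega,u)-f(\omega,u')|\qquad\text{for all }u,u' .$$
The range of $f(\omega,\cdot)$ is thus closed, and it is open by invariance of domain. This proves (a).

To prove (b), replace $g$ by $\tilde g$, so that $L_0(\omega)g(\omega,u)=u$. The new function $F$ is again Lipschitz invertible, say on $U$ with constant $\kappa$. Fix $x\in U$ and a positive scalar $\zeta\in L^p$ whose norm is less than the distance from $x$ to the complement of $U$.

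Let $\mathcal F_0$ consist of the functions $Dg(\cdot,x'(\cdot))$, where $x'$ is measurable, $|x'-x|\le\zeta$, and the derivative exists a.e. This family is nonempty by Rademacher's theorem and measurable selection. Let $\mathcal F_{i+1}$ consist of the midpoints of pairs from $\mathcal F_i$. Each $\mathcal F_i$ is decomposable, and its members satisfy $L_0J=I$. We claim that they also satisfy
$$\|v\|\le\kappa\|LJv\|\qquad(v\in X). \tag{3.6}$$
For $i=0$ this is Proposition 3.3. If $J,J'\in\mathcal F_i$, then
$$J_n=\tfrac12(J+J')+\tfrac12r_n(J-J')$$
belongs to $\mathcal F_i$. Since $L_0(J-J')=0$, (3.5) shows that $LJ_nv\to\frac12L(J+J')v$. So (3.6) passes to $\mathcal F_{i+1}$, and hence to the convex hull of $\mathcal F_0$.

Now let $J\in\mathcal S(x)$ and $v\in X$. The definition of the generalized Jacobian and measurable selection give
$$\langle\eta,Jv\rangle\le\sup_{J'\in\mathcal F_0}\langle\eta,J'v\rangle\qquad\text{for every }\eta\in L^q .$$
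Thus $Jv$ lies in the closed convex hull of $\mathcal F_0v$. It follows that (3.6) holds along the whole segment from any $J'\in\mathcal F_0$ to $J$. As $LJ'$ is invertible, the method of continuity shows that $LJ$ is invertible too. ■

Theorem 3.2 supplies exactly what Robinson's theorem requires, and we obtain the implicit-function theorem.

**COROLLARY 3.5.** *Let $L$ be pseudolocal, and let $(L,g)$ be $\kappa$-regular near $x_0$. Let $Y$ be a normed space and put $w_0=g(x_0)$. Let $G$ map a neighborhood of $(w_0,y_0)\in W\times Y$ into $X$, with $G(w_0,y_0)=0$. Assume that:*

(a) *Each $G(w,\cdot)$ is Lipschitzian with modulus $\phi$.*

(b) *For each $\epsilon>0$, one has $\|G(w,y)-G(w',y)-L(w-w')\|\le\epsilon\|w-w'\|$ for all $w,w'$ near $w_0$ and $y$ near $y_0$.*

*Then for each $\lambda>\kappa\phi$ there are neighborhoods $U$ of $x_0$ and $V$ of $y_0$ such that, for $y\in V$, the equation $G(g(x),y)=0$ has exactly one solution $x(y)$ in $U$. The function $x(\cdot)$ is Lipschitzian with modulus $\lambda$.*

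*Suppose further that $g(\omega,\cdot)$ is directionally differentiable at $x_0(\omega)$ for a.e. $\omega$, and that $G(w_0,\cdot)$ has directional derivative $z$ at $y_0$ in the direction $\dot y$. Then $x'(y_0;\dot y)$ exists and is the unique solution $v$ of*
$$L\,g'(x_0;v)=-z. \tag{3.7}$$

**PROOF.** Put $\Phi(x,y)=G(g(x),y)$. By (b), the function $F-F(x_0)$ strongly approximates $\Phi$ in $x$. That is, the Lipschitz modulus of $\Phi(\cdot,y)-F$ is arbitrarily small near $x_0$, uniformly for $y$ near $y_0$.

Robinson's theorem [16, Theorem 3.2] asserts the first conclusion whenever $\Phi$ is Lipschitzian in $y$ with modulus $\phi$ and has a strong approximation that satisfies (3.4) and maps a neighborhood of $x_0$ onto a neighborhood of $0$. These conditions hold by (a) and Theorem 3.2.

Let $\hat g(\omega,v)=g'(\omega,x_0(\omega);v)$. Then
$$D\hat g_\rho(\omega,v)=\lim_{t\downarrow0}Dg_{t\rho}(\omega,x_0(\omega)+tv)\in\partial g(\omega,x_0(\omega)).$$
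So $(L,\hat g)$ is $\kappa$-regular on all of $X$, and by Theorem 3.2 equation (3.7) has a unique solution $v$. Dominated convergence and (b) give $\Phi(x_0+tv,y_0+t\dot y)=o(t)$. Near $(x_0,y_0)$ we have $\|x-x'\|\le2\kappa\|\Phi(x,y)-\Phi(x',y)\|$. Hence $x(y_0+t\dot y)=x_0+tv+o(t)$. ■

## 4. Application to generalized equations and quasilinear systems.

We now take $p=2$. Let $K(\omega)\subset\mathbf R^d$ be a measurable family of closed convex sets, and suppose that
$$C=\{u\in X:u(\omega)\in K(\omega)\text{ a.e.}\}$$
is nonempty. No polyhedrality or smoothness of these sets is assumed. Consider the generalized equation
$$0\in\Psi(u,y)+N_C(u), \tag{4.1}$$
with a solution $u_0$ for $y=y_0$. We suppose that $\Psi$ is Lipschitzian in $y$, uniformly for $u$ near $u_0$, and that it has a strong partial Fréchet derivative $A$ in $u$ at $(u_0,y_0)$.

Put $x_0=u_0-\Psi(u_0,y_0)$. The strong approximation used in [16, §4] is, up to a constant, the normal map
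$$A_C(x)=A\Pi_C(x)+x-\Pi_C(x),$$
where $\Pi_C$ is the projector on $C$.

**THEOREM 4.1.** *Let $A$ be pseudolocal.*

(i) *Suppose that the operators $AM+I-M$ have uniformly bounded inverses as $x$ ranges over a neighborhood of $x_0$ and $M$ over the measurable selections of $\partial\Pi_{K(\omega)}(x(\omega))$. Then $A_C$ is Lipschitz invertible near $x_0$. For $y$ near $y_0$, (4.1) has exactly one solution near $u_0$, and this solution is Lipschitzian in $y$.*

(ii) *Suppose instead that $A=A_0+B$, where $A_0$ is multiplication by a bounded matrix function and $B$ has symbol zero. Then $A_C$ is Lipschitz invertible near $x_0$ if and only if both of the following hold:*

(a) *For a.e. $\omega$ and each $z\in\mathbf R^d$, the problem $z\in A_0(\omega)u+N_{K(\omega)}(u)$ has a unique solution $S(\omega,z)$, and $S$ is Lipschitzian in $z$ uniformly in $\omega$.*

(b) *The operators $I+BM$ have uniformly bounded inverses as $z$ ranges over a neighborhood of $A_0u_0+x_0-u_0$ and $M$ over the measurable selections of $\partial S(\omega,z(\omega))$.*

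**PROOF.** The projector $\Pi_C$ acts pointwise. Take
$$g(\omega,x)=\big(\Pi_{K(\omega)}x,\ x-\Pi_{K(\omega)}x\big),\qquad L(u,v)=Au+v,\qquad G(u,v,y)=\Psi(u,y)+v .$$
The continuous substitutions $u=\Pi_C(x)$ and $x=u-\Psi(u,y)$ identify solutions of (4.1) with zeros of $G(g(x),y)$. So (i) follows from Theorem 3.2 and Corollary 3.5.

In (ii), $L$ has symbol $L_0(u,v)=A_0u+v$. Condition (a) is equivalent to condition (a) of Theorem 3.4, and
$$\tilde g(\omega,z)=\big(S(\omega,z),\ z-A_0(\omega)S(\omega,z)\big).$$
The generalized Jacobians of $\tilde g$ are the pairs $(M,I-A_0M)$, which $L$ carries to $I+BM$. ■

For the operators in part (ii), this decides exactly when hypotheses (c) and (d) of [16, Theorem 4.2] hold. The test involves only finite-dimensional problems and linear operators, and $B$ need not be compact.

Our second application is a Hadamard theorem for quasilinear systems. Let $\Omega\subset\mathbf R^n$ be bounded and open. Let $\alpha:\Omega\times\mathbf R^{m\times n}\to\mathbf R^{m\times n}$ be measurable in $\omega$, and $C^1$ with uniformly bounded derivative in its second argument, with $\alpha(\cdot,0)\in L^2$. Give $H_0^1=H_0^1(\Omega;\mathbf R^m)$ the norm $\|\nabla u\|_2$, and define
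$$\Lambda:H_0^1\to H^{-1},\qquad \Lambda(u)=-\operatorname{div}\alpha(\cdot,\nabla u).$$
We make no assumption of monotonicity, symmetry, or regularity of solutions.

**THEOREM 4.2.** *$\Lambda$ is a bijection whose inverse is Lipschitzian with modulus $\kappa$ if and only if, for each $u\in H_0^1$, the linear operator*
$$v\mapsto-\operatorname{div}\big(D\alpha(\cdot,\nabla u)\nabla v\big)$$
*has an inverse from $H^{-1}$ to $H_0^1$ of norm at most $\kappa$.*

**PROOF.** Let $\Pi$ be the orthogonal projector of $L^2(\Omega;\mathbf R^{m\times n})$ onto $Z=\nabla H_0^1$. Identify both $H_0^1$ and $H^{-1}$ with $Z$. Then $\Lambda$ becomes the restriction to $Z$ of $x\mapsto\Pi\alpha(x)$. The proof of Proposition 3.3 applies unchanged to this restriction and gives necessity.

For sufficiency, note first that $\Pi$ is pseudolocal. For smooth $\chi$ of compact support,
$$(I-\Pi)\chi\nabla u=-(I-\Pi)(u\otimes\nabla\chi).$$
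Rellich's theorem therefore shows that $(I-\Pi)\chi\Pi$ is compact. So is its adjoint, and hence so is $[\Pi,\chi]$. Uniform approximation extends this to all $\chi\in C_c(\Omega)$.

Next we use Alberti's theorem [1]: on an open set of finite measure, any Borel vector field coincides with the gradient of a $C^1$ function outside a set of arbitrarily small measure. Given $x\in L^2$, we apply this to each row of $x$ and cut off near the boundary. This produces $u_i\in H_0^1$ with $\mu\{\nabla u_i\ne x\}\to0$.

The multiplication operators $D\alpha(\nabla u_i)$ and their adjoints then converge strongly to $D\alpha(x)$ and its adjoint. Thus $\Pi D\alpha(x)|_Z$ and its adjoint are both bounded below by $1/\kappa$. This operator is therefore invertible for *every* $x\in L^2$, whether or not $x$ is a gradient.

Now put
$$F(x)=\Pi\alpha(x)+(I-\Pi)x .$$
This has the form (1.1) with $L$ pseudolocal. Its derivatives are block triangular with respect to $Z\oplus Z^\perp$, so they have uniformly bounded inverses. By Theorem 3.2, $F$ is a bijection with a Lipschitzian inverse. Since $F^{-1}(Z)=Z$, the same is true of $\Lambda$.

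Finally, for $v=D\Lambda(u)^{-1}y$ we have $\Lambda(u+tv)=\Lambda(u)+ty+o(t)$. The Lipschitzian function $\Lambda^{-1}$ therefore has directional derivative $v$ in the direction $y$. As $\|v\|\le\kappa\|y\|$, its modulus is at most $\kappa$. ■

In the proof of Theorem 3.2, pseudolocality entered only through (2.3). That relation made the homogenized problem pointwise, so that finite-dimensional degree theory could be used. We do not know whether the theorem holds for every bounded linear operator $L$.
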